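\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{The distance from Wishart matrices to infinitely divisible ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
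\maketitle

\begin{abstract}
Wishart matrices of size $d\geq2$ are not infinitely divisible, and Hermitian L\'evy processes with rank one jumps have been proposed as a substitute. We determine how close an infinitely divisible law can come. Consider a $d\times d$ complex Wishart matrix with $n$ degrees of freedom, where $d\to\infty$ and $d^2/n\to\theta\in[0,\infty]$. Its total variation distance to the class of all infinitely divisible Hermitian matrices converges to the minimum of $1-1/e$ and the distance between $N(0,2)$ and $N(0,2+\theta)$. In particular it vanishes if and only if $n/d^2\to\infty$. When the limit lies strictly between $0$ and $1-1/e$, every asymptotically optimal law has about $n$ jumps that are close to rank one. We also prove that a unitarily invariant ensemble with a non-semicircular spectral limit is asymptotically at the largest possible distance, $1-1/e$, provided that after standardization the traces of its first two powers fluctuate by $o(\sqrt d)$.
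\end{abstract}

\section{Introduction}

The Marchenko--Pastur distribution has two natural matrix models. The older one is the Wishart matrix $W_d(n)=\sum_{j\leq n}x_jx_j^{\ast}$, built from independent standard Gaussian vectors of $\mathbb{C}^d$. It is not infinitely divisible when $d\geq2$, a fact that goes back to L\'evy \cite{Le} and Gindikin \cite{Gi}. The other belongs to the ensembles of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}, or BGCD ensembles, which realize the Bercovici--Pata bijection \cite{BP}; see also \cite{BGCD}. It is a sum of a Poisson number of rank one matrices, so it is infinitely divisible by construction.

Dom\'{\i}nguez-Molina, P\'erez-Abreu and Rocha-Arteaga \cite{DPR} showed that matrix subordinators with rank one jumps are quadratic variations of $\mathbb{C}^d$-valued L\'evy processes, and they put these covariations forward as an infinitely divisible alternative to empirical covariance matrices. This raises the question of how good the alternative is, and whether some other L\'evy triplet would give a better one. For a random Hermitian matrix $S$ we therefore study
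\[
\delta(S)=\inf\{\TV(S,X):X\text{ is an infinitely divisible Hermitian matrix}\},
\]
where $\TV$ is the total variation distance between laws. No invariance, moment or rank condition is placed on $X$. A sum of a Poisson$(1)$ number of independent copies of $S$ shows that always $\delta(S)\leq1-1/e$.

Our main result, proved in Section 5, is that if $d\to\infty$ and $d^2/n\to\theta\in[0,\infty]$, then
\begin{equation}
\delta(W_d(n))\longrightarrow\min\{\varphi(\theta),1-1/e\},\qquad
\varphi(\theta)=\TV\big(N(0,2),N(0,2+\theta)\big), \label{main}
\end{equation}
with $\varphi(\infty)=1$. The value $\varphi(\theta)$ is attained, for finite $\theta$, by a BGCD matrix corrected by a random multiple of the identity. When $0<\varphi(\theta)<1-1/e$, its nearly rank one jumps are forced on every optimal sequence. The correction is needed: as $d\to\infty$, matrix subordinators and BGCD matrices themselves never improve on $1-1/e$, however large $n$ is.

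The closest earlier results concern one infinitely divisible approximant, the Gaussian. For real Wishart matrices, Jiang and Li \cite{JL} and Bubeck, Ding, Eldan and R\'acz \cite{BDER} located its threshold at $n\asymp d^3$. R\'acz and Richey \cite{RR} computed the limit in that window, and Meyer \cite{Me} recently gave a non-asymptotic bound. By (\ref{main}), allowing jumps moves the threshold to $d^2$ and no further. The approximation of convolution powers by infinitely divisible laws is a classical problem of Kolmogorov, and our approximant is an accompanying law in the sense of that theory \cite{AZ}. That it should work for $n\gg d^2$ is suggested by a result of Axelrod, Garg, Han, Sharan and Valiant \cite{AGHSV}: a Gaussian sample with unknown covariance can be enlarged by about $n/d$ points without detection, while Poissonization changes its size by about $\sqrt n$. The main work here is the lower bound against all infinitely divisible laws, for which we know no precedent.

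That bound comes from a general theorem on unitarily invariant ensembles, given in Section 4. It also shows that, among standardized invariant ensembles whose first two traces fluctuate by $o(\sqrt d)$, only those with a semicircular limit can be approximated better than $1-1/e$. Section 2 gathers the facts on infinitely divisible matrices that we need, and Section 3 contains the upper bound.

\section{Preliminaries on infinitely divisible matrices}

We write $\HH_d$ for the $d\times d$ Hermitian matrices, a real Euclidean space of dimension $d^2$ with $\ip AB=\tr(AB)$. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_1$. The trace of a linear map acting on matrices is denoted by $\Tr$. Limits are taken as $d\to\infty$, and the index $d$ is often dropped.

We say that $\xi=O_P(a)$ \emph{on} an event $E$ if $\xi1_E/a$ is tight, and similarly for $o_P$. If $\xi$ is deterministic and $\liminf\PP(E)>0$, this gives $\xi=O(a)$.

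\paragraph{Matrices with bounded jumps}

Let $X$ be infinitely divisible in $\HH_d$, with Gaussian covariance $\cA$ and L\'evy measure $\nu$. For $K>0$ the L\'evy--It\^o decomposition \cite{Sa} gives
\begin{equation}
X=Y+U, \label{trunc}
\end{equation}
where $Y$ is the Gaussian part plus the compensated jumps of norm at most $K$, and $U$ is a constant plus the jumps of norm larger than $K$. We call (\ref{trunc}) the \emph{truncation at level} $K$. The two terms are independent, and $Y$ is centered with moments of all orders.

For such a $Y$, let $\nu_Y$ be its L\'evy measure and $\cC$ its covariance operator, so that $\ip\Theta{\cC\Theta}=\ip\Theta{\cA\Theta}+\int\ip V\Theta^2\nu_Y(\dd V)$. Put
\[
\Sigma=\E Y^2,\qquad v=\E\|Y\|^2=\Tr\cC,\qquad m=\int\|V\|^4\nu_Y(\dd V),\qquad s^2=\Var\|Y\|^2 .
\]
The cumulants of $Y$ of order three and higher are the moments of $\nu_Y$. Hence
\begin{equation}
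s^2=2\Tr\cC^2+m,\qquad \E\tr Y^3=\int\tr V^3\,\nu_Y(\dd V), \label{mom}
\end{equation}
and for every symmetric operator $\mathcal T$ on $\HH_d$,
\begin{equation}
\Var\ip Y{\mathcal TY}=2\Tr(\mathcal T\cC\mathcal T\cC)+\int\ip V{\mathcal TV}^2\nu_Y(\dd V)\leq\|\mathcal T\|_{\op}^2s^2. \label{quad}
\end{equation}
In particular $\Var\ip{Y^2}\Theta\leq s^2\|\Theta\|^2$.

Let $F$ be a smooth scalar or matrix valued function which, together with its first two derivatives, has polynomial growth. Write $F(y+V)=F(y)+DF(y)[V]+R(y,V)$, and let $Y'$ be an independent copy of $Y$. The Poincar\'e inequality for infinitely divisible laws \cite{Ch,HPS} bounds the variance of a real $F(Y)$ by
$\E\ip{\nabla F(Y)}{\cA\nabla F(Y)}+\E\int|F(Y+V)-F(Y)|^2\nu_Y(\dd V)$. Summing over coordinates, it gives
\begin{equation}
\E\|F(Y)-\E F(Y)\|^2\leq2\E\|DF(Y)[Y']\|^2+2\E\int\|R(Y,V)\|^2\nu_Y(\dd V). \label{poinc}
\end{equation}
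Gaussian integration by parts and the Mecke formula give
\begin{equation}
\E\big(YF(Y)\big)=\E\big(Y'\,DF(Y)[Y']\big)+\E\int VR(Y,V)\,\nu_Y(\dd V). \label{ibp}
\end{equation}

\paragraph{Concentration functions}

A real infinitely divisible variable with variance $\sigma^2$ and jumps bounded by $K$ is within Kolmogorov distance $K/\sigma$ of a normal variable with the same variance. To see this, apply the Berry--Esseen theorem to its $k$ centered convolution factors, whose third absolute moments add up to at most $K\sigma^2+o(1)$ as $k\to\infty$. Conditioning on $U$ in (\ref{trunc}), we obtain for $\|\Theta\|=1$ and $r>0$
\begin{equation}
\PP(|\ip X\Theta|\leq r)\,\ip\Theta{\cC\Theta}^{1/2}\leq2r+2K. \label{ball}
\end{equation}

Kleitman's theorem \cite{Kl} says that, for $N$ vectors of norm larger than $2R$ in a normed space, at most $\binom N{\lfloor N/2\rfloor}\leq2^N(N+1)^{-1/2}$ subsets have their sum in a given ball of radius $R$. Let $Z$ be a compound Poisson process of rate one whose jumps have norm larger than $2R$. Realizing $Z$ by tossing a fair coin for each jump of a process of rate two, we get
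\begin{equation}
\PP(\|Z(t)\|\leq R)\leq(2t)^{-1/2}. \label{kleit}
\end{equation}

\paragraph{Two limit theorems}

In the next two propositions $Y=Y_d$ is centered and infinitely divisible in $\HH_d$, with bounded jumps.

\begin{proposition}
\label{clt}
Suppose that the jumps of $Y$ are bounded by $\varepsilon=\varepsilon_d$, that $\|\cC\|_{\op}\leq\varepsilon^2$, and that $\varepsilon^2/s\to0$. Then $(\|Y\|^2-v)/s$ converges in law to $N(0,1)$.
\end{proposition}

\begin{proof}
Let $Y(t)$ be the L\'evy process with $Y(1)=Y$, and let $w=\int\|V\|^2V\nu_Y(\dd V)$. By Cauchy--Schwarz, $\|w\|^2\leq\varepsilon^2m$. At time one the martingale $\|Y(t)\|^2-tv$ has predictable variation
\[
\int_0^1\big(4\ip{Y(t)}{\cC Y(t)}+4\ip{Y(t)}w+m\big)\dd t .
\]
This has mean $s^2$ and, by (\ref{quad}), standard deviation at most $8\varepsilon^2s=o(s^2)$. A jump $V$ of $Y$ makes the martingale jump by $2\ip{Y(t-)}V+\|V\|^2$. For $t\leq1$ and $\|V\|\leq\varepsilon$,
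\[
\E\ip{Y(t)}V^4\leq3\ip V{\cC V}^2+\int\ip{V'}V^4\nu_Y(\dd V')\leq4\varepsilon^4\ip V{\cC V}.
\]
So the expected sum of the fourth powers of the jumps is $O(\varepsilon^4(\Tr\cC^2+m))=o(s^4)$. This gives Lindeberg's condition, and the martingale central limit theorem \cite[Section 5.5]{LS} applies.
\end{proof}

The second result is in the spirit of the intrinsic freeness and universality theorems of \cite{BBvH,BvH}. We need it under hypotheses in Frobenius norm, so we give a direct resolvent proof.

\begin{proposition}
\label{semi}
If $s=o(\sqrt d)$ and $\|\Sigma-\I\|=o(\sqrt d)$, then the empirical spectral distribution of $Y$ converges in probability to the standard semicircle law.
\end{proposition}

\begin{proof}
We have $\|\Sigma-\I\|_1=o(d)$. Let $\Pi$ be the spectral projection of $\Sigma$ for $[0,2]$. Both $\tr(\I-\Pi)$ and $\tr((\I-\Pi)\Sigma)$ are at most $2\|\Sigma-\I\|_1$. Replacing $Y$ by $\Pi Y\Pi$ is therefore a perturbation of rank $o(d)$, and by (\ref{mom}) it does not increase $s$. The matrix $\Pi\Sigma\Pi-\E(\Pi Y\Pi)^2$ is nonnegative, with trace at most $\tr((\I-\Pi)\Sigma)$. So it suffices to treat the case
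\[
s^2=o(d),\qquad\Sigma\leq2\I,\qquad\|\Sigma-\I\|_1=o(d).
\]

The map $\Phi(B)=\E(YBY)$ on complex matrices is completely positive and self-adjoint, with $\Phi(\I)\leq2\I$. Hence it has norm at most $2$ for each of our three matrix norms. Also $\Tr\Phi^2=\E\ip Y{Y'}^2=\Tr\cC^2$.

Fix $z$ with $\operatorname{Im}z\geq2$, and put $G=(Y-z)^{-1}$ and $\overline G=\E G$. The resolvent has derivative $-\mathcal L$, where $\mathcal L(V)=GVG$ is a contraction. Its remainder $R(Y,V)=GVGV(Y+V-z)^{-1}$ satisfies $\|R\|_1\leq\|V\|^2$. Given $Y$, the mean of $\|\Phi(GY'G)\|^2$ is
\[
\Tr(\mathcal L^{\ast}\Phi^2\mathcal L\cC)\leq(\Tr\Phi^4)^{1/2}(\Tr\cC^2)^{1/2}\leq2\Tr\cC^2.
\]
Thus (\ref{poinc}) yields $\E\|\Phi(G-\overline G)\|^2\leq8s^2=o(d)$. In (\ref{ibp}) the last term has trace norm at most $\int\|V\|^3\nu_Y(\dd V)\leq\sqrt{vm}=o(d)$. Since $\|G\|\leq\sqrt d$, we conclude that
\[
\|\I+z\overline G+\Phi(\overline G)\overline G\|_1=o(d).
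\]
Let $g$ be the Stieltjes transform of the semicircle law at $z$, so that $1+zg+g^2=0$, and put $B=\overline G-g\I$. The matrix in the last display equals $zB+gB+\Phi(B)\overline G+g(\Sigma-\I)\overline G$. As $|g|$ and $\|\overline G\|_{\op}$ are at most $1/2$, this gives $(|z|-3/2)\|B\|_1=o(d)$. Finally, (\ref{poinc}) gives $\Var\tr G\leq2d\|\cC\|_{\op}+2m=o(d^2)$. So $d^{-1}\tr G\to g$ in probability whenever $\operatorname{Im}z\geq2$, which proves the claim.
\end{proof}

\section{Wishart and BGCD random matrix ensembles}

Let $x_1,x_2,\ldots$ be independent standard complex Gaussian vectors, normalized by $\E x_jx_j^{\ast}=\I$, and let $W=W_d(n)$ with $n=n_d\geq1$. We use the following scaling, under which the squared norm has bounded fluctuations:
\begin{equation}
L=\big(nd^2(n+d)\big)^{1/4},\qquad S=\frac{W-n\I}L,\qquad D=\frac{nd^2}{L^2},\qquad\tau=\frac{nd^3}{L^3}. \label{scale}
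\end{equation}
Note that $d/\sqrt{d+1}\leq D\leq d$ and $\tau^2/D=d^2/(n+d)$. The next proposition records standard facts in this scaling.

\begin{proposition}
\label{wish}
a) $\E\ip S\Theta^2=D\|\Theta\|^2/d^2$ and $\|S\|^2=D+O_P(1)$.

b) If $n=o(d^3)$, then $\tr S^3=\tau(1+o_P(1))$.

c) If $n/d\to\infty$, then $\|S\|^2-D$ converges in law to $N(0,2)$.
\end{proposition}

\begin{proof}
The matrix $\xi=x_1x_1^{\ast}-\I$ satisfies $\E\ip\xi\Theta^2=\|\Theta\|^2$ and $\E\tr\xi^3=d^3+d$, which gives the expectations. We have
\begin{equation}
\E\|W-n\I\|_{\op}^p\leq C_p\big(d(n+d)\big)^{p/2}; \label{norm}
\end{equation}
apply \cite[Theorem 4.6.1]{Ve} to the real and imaginary parts. The Gaussian Poincar\'e inequality $\Var\tr f(W)\leq2\E\tr(Wf'(W)^2)$ then gives
\[
\Var\tr(W-n\I)^k\leq C_k'\,nd\,\big(d(n+d)\big)^{k-1}.
\]
The cases $k=2,3$ prove (a) and (b).

For (c), the bidiagonal model of \cite{DE} shows that $\|W-n\I\|^2$ has the law of
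\[
\sum_{i=1}^d(A_i+B_{i-1}-n)^2+2\sum_{i=1}^{d-1}(A_i-n)B_i+2n\sum_{i=1}^{d-1}B_i,
\]
where $B_0=0$ and $A_i,B_i$ are independent gamma variables of shapes $n-i+1$ and $d-i$. The first two sums have variance $O(dn^2+nd^3)=o(L^4)$. The sum of the $B_i$ is gamma of shape $d(d-1)/2$, and $L^2\sim nd$.
\end{proof}

Let $N$ be a Poisson variable of mean $n$, independent of the $x_j$. Then $W_d(N)$ is the $d\times d$ BGCD matrix of the compound Poisson law whose L\'evy measure is $n/d$ times the gamma distribution of shape $d$. As in \cite{DPR}, it is the quadratic variation at time one of a compound Poisson process in $\mathbb{C}^d$. We correct it by a scalar and set
\begin{equation}
M=W_d(N)-(N-n)\I=n\I+\sum_{j=1}^N(x_jx_j^{\ast}-\I), \label{M}
\end{equation}
which is again infinitely divisible.

\begin{theorem}
\label{upper}
a) For all $n,d\geq1$, $\TV(W,M)\leq21d^2/n$.

b) If $d^2/n\to\theta\in(0,\infty)$, then $\limsup\TV(W,M)\leq\varphi(\theta)$.
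\end{theorem}

\begin{proof}
For real $h$ with $a=n-d+h\geq3$, the density of $W_d(n+h)-h\I$ is
\[
p_h(w)=c_d\,\frac{\det(w+h\I)^a\,e^{-\tr w-hd}}{\prod_{j=1}^d\Gamma(a+j)}\,1_{\{w+h\I>0\}},
\]
where this formula defines the Wishart law for non-integer $h$. It is twice continuously differentiable in $h$, and we may differentiate twice under the integral over $w$. Write $\E_h$ for expectation under $p_h$, $\ell(h)=\log p_h(w)$ and $\psi=\Gamma'/\Gamma$. Differentiation gives
\begin{equation}
\ell''(h)=\Big(\frac da-\sum_{j=1}^d\psi'(a+j)\Big)-\frac1a\big\|\I-a(w+h\I)^{-1}\big\|^2. \label{second}
\end{equation}
Since $1/x<\psi'(x)<1/(x-1)$, the first term is nonnegative, and it is asymptotic to $d^2/(2a^2)$ when $d\to\infty$ and $d/a\to0$. The inverse Wishart moments \cite{MK} are
\[
\E_h\tr(w+h\I)^{-1}=\frac da,\qquad\E_h\tr(w+h\I)^{-2}=\frac{d(a+d)}{a(a^2-1)}.
\]
So the subtracted term in (\ref{second}) has mean $d(ad+1)/(a(a^2-1))\leq3d^2/(2a^2)$. As $\partial_h^2p_h=(\ell''+\ell'^2)p_h$ has integral zero,
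\begin{equation}
\E_h\ell'(h)^2\leq\frac{3d^2}{2a^2},\qquad\int|\partial_h^2p_h|\leq\frac{3d^2}{a^2}. \label{fisher}
\end{equation}

(a) We may assume $n\geq12d^2$. Given $H=N-n\geq-n/2$, the matrix $M$ has density $p_H$, and $h\geq-n/2$ implies $a\geq n/4\geq3$. From $\E H=0$ and $\E H^2=n$ we get $\PP(H<-n/2)\leq4/n$ and $|\E(H;H\geq-n/2)|\leq2$. Taylor's formula and (\ref{fisher}) give
\[
2\TV(W,M)\leq\frac8n+2\cdot\frac{5d}n+\frac n2\cdot\frac{48d^2}{n^2}\leq\frac{42d^2}n.
\]

(b) Let $h=O(\sqrt n)$ be an integer. Under $p_0$ and also under $p_h$, (\ref{norm}) and Proposition \ref{wish}(a) give $\|w-n\I\|_{\op}=o_P(n)$ and $\|w-n\I+d\I\|^2=nd^2(1+o_P(1))$. At a parameter $h'$, the matrix inside the norm in (\ref{second}) is $(w-n\I+d\I)(w+h'\I)^{-1}$. Hence under both laws $n\ell''(h')\to-\theta/2$ in probability, uniformly for $|h'|\leq|h|$. With $T=\sqrt n\,\ell'(0)$ and $t=h/\sqrt n$, we obtain
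\begin{equation}
\log(p_h/p_0)=tT-\theta t^2/4+o_P(1)\quad\text{under }p_0, \label{lan}
\end{equation}
and $T$ is tight by (\ref{fisher}). Expanding around $h$ instead shows that $\log(p_h/p_0)$ is tight under $p_h$, so $p_h$ is contiguous to $p_0$. By Le Cam's first lemma \cite[Lemma 6.4]{vdV}, every limit in law of $p_h/p_0$ under $p_0$ has mean one. Every limit point $T_\infty$ of $T$ therefore satisfies $\E e^{tT_\infty}=e^{\theta t^2/4}$ for all real $t$. So $T$ converges in law to $T_\infty\sim N(0,\theta/2)$.

Now $1-\TV(W,M)\geq\E_0\min\{1,\sum_h\PP(H=h)p_h/p_0\}$, where the sum is over $h\geq-n/2$, and $H/\sqrt n$ is asymptotically standard normal. Truncate the ratios at a constant, pass to the limit with (\ref{lan}), and remove the truncation. This gives
\[
\liminf\big(1-\TV(W,M)\big)\geq\E\min\Big\{1,\int e^{tT_\infty-\theta t^2/4}\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,\dd t\Big\}.
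\]
The integral is the density of $N(0,\theta/2+\theta^2/4)$ with respect to $N(0,\theta/2)$, evaluated at $T_\infty$. So the right side is $1-\varphi(\theta)$.
\end{proof}

\section{Ensembles with small fluctuations}

In this section $S=S_d$ is any ensemble whose law is invariant under unitary conjugation. A bound on total variation says nothing directly about moments. The next theorem shows that, below the distance $1-1/e$, it nevertheless controls the moments of a truncation of the approximant.

\begin{theorem}
\label{struct}
Assume that $\tr S=o_P(\sqrt d)$ and $\|S\|^2=D+O_P(1)$, where $D=D_d=O(d)$ is deterministic. Let $X=X_d$ be infinitely divisible, with $\limsup\TV(S,X)<1-1/e$. Then there is a constant $K\geq1$ such that, along a subsequence, the truncation $X=Y+U$ at level $K$ satisfies
\[
s=O(1),\qquad v=D+O(1),\qquad\|\Sigma-(D/d)\I\|=O(1).
\]
Moreover, for each $r>0$, $\|U\|=O_P(1)$ on the event $\{|\|X\|^2-D|\leq r\}$.
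\end{theorem}

The constant $1/e$ enters through an antichain argument, as in the Poisson-type Littlewood--Offord inequalities of Fox, Kwan and Sauermann \cite{FKS}. Here the antichain property holds because adding a large independent matrix moves $S$ out of the thin shell in which it lies.

\medskip

\begin{proof}
Unitary conjugation acts irreducibly on traceless Hermitian matrices. So for an invariant $Z$ and a traceless $\Theta$,
\begin{equation}
\E\big(\ip Z\Theta^2\mid\text{spectrum of }Z\big)\leq\|Z\|^2\|\Theta\|^2/(d^2-1). \label{schur}
\end{equation}
With the hypotheses this gives $\sup_{\|\Theta\|=1}\PP(|\ip S\Theta|>1)\to0$. Hence
\[
\kappa(R)=\sup_d\Big(2\PP\big(|\|S\|^2-D|\geq R^2/4\big)+\sup_{\|\Theta\|=1}\PP\big(|\ip S\Theta|\geq R/4\big)\Big)
\]
tends to zero as $R\to\infty$.

Let $P,Q$ be the laws of $S,X$, with densities $p,q$ relative to $P+Q$. Fix $\eta>0$ such that $1-\TV(S,X)\geq1/e+4\eta$ for large $d$, and put $\cG=\{\eta q\leq p\}$. Then $P(\cG^c)\leq\eta$, and so
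\begin{equation}
Q(\cG)\geq1/e+3\eta,\qquad Q(\,\cdot\cap\cG)\leq P/\eta. \label{good}
\end{equation}

Suppose that $T$ and $Z$ are independent, and that the laws of $T$ and $T+Z$ are both at most $cP$ on $\cG$. Then
\begin{equation}
\PP(T\in\cG,\ T+Z\in\cG,\ \|Z\|>R)\leq c\,\kappa(R). \label{shell}
\end{equation}
Indeed, on $\{T\in\cG,T+Z\in\cG\}$, apart from an event of probability $c\kappa(R)$, both $\|T\|^2$ and $\|T+Z\|^2$ are within $R^2/4$ of $D$, and $|\ip TZ|\leq R\|Z\|/4$. Then $\|Z\|^2\leq R^2/2+R\|Z\|/2$, that is, $\|Z\|\leq R$.

\smallskip
\emph{Step 1: the large jumps have bounded intensity.} Choose $R\geq1$ with $\kappa(R)/\eta\leq1/100$, and let $K=2R$. Let $\nu'$ be the restriction of $\nu$ to $\{\|V\|>K\}$, and let $\lambda$ be its mass. Suppose that $\lambda\to\infty$. Take a compound Poisson process $Z$ with L\'evy measure $\nu'/\lambda$, independent of $X$. For fixed $t$, the Poisson laws of means $\lambda$ and $\lambda+t$ merge in total variation, so $\TV(X+Z(t),X)\to0$.

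Put $A_j=\{X+Z(5000j)\in\cG\}$ for $j=0,1,2$. By (\ref{good}),
\[
\sum_{i<j}\PP(A_i\cap A_j)\geq\sum_j\PP(A_j)-1\geq3/e-1>1/10
\]
for large $d$. On the other hand, the proof of (\ref{shell}) applies with $c=1/\eta$ up to an error $o(1)$. Together with (\ref{kleit}) it bounds each of the three terms by $2/100+o(1)$. This is a contradiction. We pass to a subsequence on which $\lambda\leq\Lambda<\infty$.

\smallskip
\emph{Step 2: with positive probability, $U$ is close to a deterministic matrix.} Fix $k_0\geq1$ such that a Poisson variable of mean $\Lambda$ exceeds $k_0$ with probability at most $\eta$, and put $\zeta=\eta/k_0^2$. We construct sets $\mathcal B=\mathcal B_d$ such that
\begin{equation}
\limsup_{d}\ \sup_{b\in\HH_d}\nu'\big(\{\|V-b\|\leq R\}\setminus\mathcal B\big)\leq\zeta\quad\text{for every }R>0. \label{diffuse}
\end{equation}
Start with the empty set. If (\ref{diffuse}) fails for some $R$, pass to a subsequence and add to $\mathcal B$ a ball of radius $R$ that increases its mass by more than $\zeta$. This can happen at most $\Lambda/\zeta$ times. In the end $\mathcal B$ is a union of $J$ balls of radius at most $R_0$, with $J$ and $R_0$ independent of $d$.

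Let $N$ be the number of jumps of norm larger than $K$ that lie outside $\mathcal B$. Write $\lambda'=\E N$ and $\pi_k=\PP(N=k)$. We claim that
\begin{equation}
\limsup\PP(X\in\cG,\ 1\leq N\leq k_0)\leq1/e+\eta. \label{anti}
\end{equation}
We may assume $\lambda'>0$. Write $X=T_N$ with $T_k=T_0+V_1+\dots+V_k$, where $T_0,N,V_1,V_2,\ldots$ are independent and each $V_i$ has law $\nu'(\,\cdot\setminus\mathcal B)/\lambda'$. The law of $T_k$ is at most $Q/\pi_k$. For $k\geq1$ we have $\pi_k\leq1/e$ and $\pi_k\leq\lambda'$. For $1\leq j<k$, conditioning on all jumps but one in (\ref{diffuse}) gives $\pi_k\PP(\|T_k-T_j\|\leq R)\leq\zeta+o(1)$. By (\ref{shell}), for every $R$,
\[
\min(\pi_j,\pi_k)\,\PP(T_j\in\cG,T_k\in\cG)\leq\kappa(R)/\eta+\zeta+o(1).
\]
Separating the largest term of the sum on the left, we also have
\[
\sum_{k=1}^{k_0}\pi_k1_{\{T_k\in\cG\}}\leq\frac1e+\sum_{1\leq j<k\leq k_0}\min(\pi_j,\pi_k)1_{\{T_j\in\cG,\,T_k\in\cG\}}.
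\]
Take expectations, and let $d\to\infty$ and then $R\to\infty$. This proves (\ref{anti}).

By (\ref{good}) and (\ref{anti}), with probability at least $\eta-o(1)$ we have $X\in\cG$, there are at most $k_0$ jumps of norm larger than $K$, and all of them lie in $\mathcal B$. On this event $U$ is within $k_0R_0$ of one of at most $(J+1)^{k_0}$ deterministic matrices. So there are deterministic $b=b_d$ such that
\[
E=\{X\in\cG,\ \|U-b\|\leq k_0R_0\}\quad\text{satisfies}\quad\liminf\PP(E)>0 .
\]
By (\ref{good}), every $O_P$ estimate for $S$ holds for $X$ on $E$.

\smallskip
\emph{Step 3: the moments of $Y$.} For large $d$ and all unit $\Theta$ we have $\PP(|\ip X\Theta|\leq1)\geq1/3$. So (\ref{ball}) gives $\|\cC\|_{\op}\leq(12K)^2$. Taking $\Theta=b/\|b\|$ when $b\neq0$, we have
\[
\|b\|\leq|\ip X\Theta|+|\ip Y\Theta|+k_0R_0=O_P(1)\quad\text{on }E.
\]
Thus $b$ is bounded, and so is $U$ on $E$. Since $Y$ and $U$ are independent,
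\[
\|Y\|^2=\|X\|^2-2\ip YU-\|U\|^2=D+O_P(1)\quad\text{on }E.
\]
If $s\to\infty$ along a subsequence, this contradicts Proposition \ref{clt} with $\varepsilon=12K$. Hence $s=O(1)$, and then $v=D+O(1)$ by Chebyshev's inequality.

Let $B=\Sigma-(v/d)\I$, which is traceless, and let $\Theta=B/\|B\|$ when $B\neq0$. By (\ref{quad}), $\ip{Y^2}\Theta=\|B\|+O_P(1)$. By (\ref{schur}) and $\|S^2\|\leq\|S\|^2=O_P(d)$, we have $\ip{S^2}\Theta=O_P(1)$. Therefore
\[
\ip{Y^2}\Theta=\ip{X^2}\Theta-\ip Y{U\Theta+\Theta U}-\ip{U^2}\Theta=O_P(1)\quad\text{on }E.
\]
So $\|B\|=O(1)$, which gives the estimate for $\Sigma$. The last assertion follows from
\begin{equation}
\|U\|^2+2\ip YU=\|X\|^2-\|Y\|^2 \label{Ueq}
\end{equation}
and $|\ip YU|=\|U\|\,O_P(1)$.
\end{proof}

As a first consequence, small fluctuations and approximate infinite divisibility are compatible only for the semicircle law.

\begin{theorem}
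\label{rigid}
Let $S_d$ be unitarily invariant, with $\tr S_d=o_P(\sqrt d)$ and $\tr S_d^2=D_d+o_P(\sqrt d)$, where $D_d$ is deterministic and $D_d/d\to1$. Assume that its empirical spectral distribution converges in probability to a nonrandom law $\rho$ other than the standard semicircle law. Then $\delta(S_d)\to1-1/e$.
\end{theorem}

\begin{proof}
Otherwise, along a subsequence, there are infinitely divisible $X$ with $\limsup\TV(S,X)<1-1/e$. Choose $L_d\geq1$ with $L_d^2=o(\sqrt d)$ and $\|S\|^2=D+O_P(L_d^2)$. Apply Theorem \ref{struct} to $S/L_d$ and $X/L_d$, and scale back. We get $X=Y+U$ with $s=O(L_d^2)$ and $\|\Sigma-(D/d)\I\|=O(L_d^2)$. By Proposition \ref{semi}, $Y$ has the standard semicircle law as its spectral limit.

Couple $S$ and $X$ so that $\PP(X=S)>1/e$. On this event $\|S-Y\|=\|U\|=O_P(L_d)=o_P(\sqrt d)$. By the Hoffman--Wielandt inequality, $S$ and $Y$ have the same spectral limit, a contradiction.
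\end{proof}

\begin{remark}
(a) The theorem applies, for example, to Haar unitary conjugates of deterministic matrices $A_d$ with $\tr A_d=0$, $\tr A_d^2=d$ and a spectral limit $\rho$ as above. It makes no difference whether $\rho$ is freely infinitely divisible.

(b) In the hypothesis on $\tr S_d^2$, one cannot replace $o_P$ by $O_P$. Let $S_d=\sum_{j\leq N}(u_ju_j^{\ast}-\I/d)$, with $N$ Poisson of mean $d$ and independent uniform unit vectors $u_j$. This traceless BGCD matrix is infinitely divisible and has a shifted Marchenko--Pastur limit. It has $v=d-1$ and, by (\ref{mom}), $s^2\leq d+2$.
\end{remark}

\section{Infinitely divisible approximation of Wishart matrices}

We return to the notation (\ref{scale}). By Proposition \ref{wish}(a), Theorem \ref{struct} applies for every sequence $n=n_d$. We first lower the level of truncation, and show that the small jumps must carry the third moment.

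\begin{proposition}
\label{small}
Let $X$ be infinitely divisible with $\limsup\TV(S,X)<1-1/e$. Along a subsequence there are $\varepsilon=\varepsilon_d\in[D^{-1/10},D^{-1/20}]$ such that the truncation $X=Y+U$ at level $\varepsilon$ has the following properties.

a) $\|\cC\|_{\op}\leq81\varepsilon^2$, $s=O(1)$ and $v=D+o(\varepsilon^{-2})$.

b) For each $r>0$, $\varepsilon\|U\|=o_P(1)$ on $\{|\|X\|^2-D|\leq r\}$.

c) If $n=O(d^2)$, then $\int\tr V^3\,\nu_Y(\dd V)=\tau(1+o(1))$.
\end{proposition}

\begin{proof}
Take $K$ and the subsequence from Theorem \ref{struct}, and let subscripts indicate the level of truncation. Summing over dyadic $\varepsilon\leq1$,
\[
\sum_\varepsilon\varepsilon^2(v_K-v_\varepsilon)=\sum_\varepsilon\varepsilon^2\int_{\varepsilon<\|V\|\leq K}\|V\|^2\nu(\dd V)\leq\tfrac43m_K=O(1).
\]
The number of dyadic points in $[D^{-1/10},D^{-1/20}]$ tends to infinity. So we can choose one with $v_K-v_\varepsilon=o(\varepsilon^{-2})$. Since $\cC_\varepsilon\leq\cC_K$ and $m_\varepsilon\leq m_K$, we have $s_\varepsilon\leq s_K$. From now on we omit the subscript $\varepsilon$. The matrix $\Sigma_K-\Sigma$ is nonnegative with trace $v_K-v$. Hence, with $\alpha=D/d\leq1$,
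\begin{equation}
\|\Sigma-\alpha\I\|=o(\varepsilon^{-2}),\qquad\|\Sigma\|^2=O(D). \label{Sig}
\end{equation}
For unit $\Theta$ we have $\E\ip S\Theta^2\leq1/D=o(\varepsilon^2)$. So $\PP(|\ip X\Theta|\leq\varepsilon/2)\geq1/3$ for large $d$, and (\ref{ball}) completes the proof of (a). Part (b) follows from (a) and (\ref{Ueq}).

For (c), note that $D=O(\tau^2)$. Let $f(y)=\tr y^3-3\alpha\tr y$. By Proposition \ref{wish}, $f(S)=\tau(1+o_P(1))$. Couple $S$ and $X$ so that $\PP(X=S)>1/e$. Using (a), (b), (\ref{quad}), (\ref{Sig}) and the independence of $Y$ and $U$, we have on $\{X=S\}$
\[
f(X)-f(Y)=3\ip{Y^2-\alpha\I}U+3\ip Y{U^2}+\tr U^3=O_P(\varepsilon^{-3})=o_P(\tau).
\]
Thus $f(Y)=\tau(1+o_P(1))$ on this event.

It remains to show that $f(Y)$ concentrates. Inequality (\ref{poinc}) for $y\mapsto y^2$ gives $\E\|Y^2-\Sigma\|^2\leq8\|\Sigma\|^2+2m$. By (\ref{Sig}), then, $\E\|Y^2-\alpha\I\|^2=O(D)$. The same inequality for $f$, whose remainder is $3\ip y{V^2}+\tr V^3$, gives
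\[
\Var f(Y)\leq18\|\cC\|_{\op}\big(\E\|Y^2-\alpha\I\|^2+m\big)+2\varepsilon^2m=O(\varepsilon^2D)=o(\tau^2).
\]
So $\E f(Y)=\tau(1+o(1))$, which is (c) by (\ref{mom}).
\end{proof}

The function $\varphi$ increases strictly from $0$ to $1$. Let $\theta_\ast$ be the solution of $\varphi(\theta_\ast)=1-1/e$; numerically it is about $43$.

\begin{theorem}
\label{mainthm}
Let $d\to\infty$ and $d^2/n\to\theta\in[0,\infty]$.

a) $\delta(W_d(n))\to\min\{\varphi(\theta),1-1/e\}$. For $\theta\leq\theta_\ast$ the limit is attained by the matrices $M$ in (\ref{M}).

b) Let $0<\theta<\theta_\ast$. Let $X_d$ be infinitely divisible, with Gaussian covariance $\cA_d$ and L\'evy measure $\nu_d$, and suppose that $\TV(W_d(n),X_d)\to\varphi(\theta)$. Then $\Tr\cA_d=o(nd^2)$, and for every $\eta\in(0,1)$,
\[
\frac1n\,\nu_d\big\{V:\|V-d\,uu^{\ast}\|\leq\eta d\text{ for some unit vector }u\in\mathbb{C}^d\big\}\longrightarrow1 .
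\]
\end{theorem}

Since $\E\|W-n\I\|^2=nd^2$, part (b) says that the Gaussian part is negligible, and that jumps of nearly rank one account for the whole variance of the Wishart matrix.

\medskip

\begin{proof}
Theorem \ref{upper} and the bound $\delta\leq1-1/e$ give the upper estimate in (a) and settle the case $\theta=0$. Let $\theta>0$. We work in the scale (\ref{scale}), which affects neither total variation nor infinite divisibility. Consider, along any subsequence, infinitely divisible $X$ with $\limsup\TV(S,X)<1-1/e$, and apply Proposition \ref{small}.

Put $\beta=\tau/D=d/L$. Let $\varrho(V)$ be the distance from $V$ to the set of matrices $\beta uu^{\ast}$ with $u$ a unit vector. Then
\[
\varrho(V)^2=\|V\|^2-2\beta\lambda_{\max}(V)+\beta^2,\qquad\tr V^3\leq\lambda_{\max}(V)\|V\|^2.
\]
Multiply the first relation by $\|V\|^2$ and integrate, using $\int\|V\|^2\nu_Y(\dd V)=v-\Tr\cA$. With
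\[
\gamma_d=\int\|V\|^2\varrho(V)^2\nu_Y(\dd V)+\beta^2\Tr\cA\geq0,
\]
we obtain
\begin{equation}
m\geq\gamma_d+2\beta\int\tr V^3\,\nu_Y(\dd V)-\beta^2v=\gamma_d+\frac{\tau^2}D(1+o(1)). \label{key}
\end{equation}
Here $\tau^2/D\to\theta$ and $m=O(1)$. If $\theta=\infty$ this is impossible, which proves (a) in that case.

Let $\theta<\infty$, and pass to a subsequence on which $\gamma_d\to\gamma$ and $s\to s_\infty$. We have $v\sim D\sim d$ and $\Tr\cC^2\geq v^2/d^2$. So (\ref{mom}) and (\ref{key}) give
\[
s_\infty^2\geq2+\theta+\gamma.
\]
By Proposition \ref{clt}, $\|Y\|^2-v$ converges in law to $N(0,s_\infty^2)$. By Proposition \ref{small}(a) and (b), $\ip YU=o_P(1)$ on $\{|\|X\|^2-D|\leq r\}$. So on that event $\|X\|^2=\|Y\|^2+\|U\|^2+o_P(1)$. Condition on $U$, and recall that among intervals of a given length a centered normal law gives most mass to the centered one. It follows that
\[
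\limsup\PP\big(|\|X\|^2-D|\leq r\big)\leq N(0,2+\theta+\gamma)([-r,r]).
\]
Comparing with Proposition \ref{wish}(c) and optimizing over $r$, we get
\begin{equation}
\liminf\TV(S,X)\geq\varphi(\theta+\gamma) \label{low}
\end{equation}
along our subsequence. This proves (a).

In the situation of (b), (\ref{low}) forces $\gamma=0$. As $\beta^2D\to\theta$, this means that
\[
\Tr\cA=o(D),\qquad\int\|V\|^2\varrho^2\,\dd\nu_Y=o(\beta^2D).
\]
The set $\mathcal N=\{\varrho\leq\eta\beta\}$ is contained in $\{\|V\|\leq\varepsilon\}$ for large $d$. By Markov's inequality, $\int_{\mathcal N}\|V\|^2\dd\nu=D(1+o(1))$. On $\mathcal N$ we have
\[
\big|\beta^2-\|V\|^2\big|\leq3\beta\varrho\leq\frac{3\|V\|^2\varrho}{(1-\eta)^2\beta},
\]
and by Cauchy--Schwarz the right side has integral $o(D)$. Hence $\nu(\mathcal N)\sim D/\beta^2=n$. Every subsequence has a further subsequence on which these conclusions hold. Multiplying the matrices by $L$ gives (b).
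\end{proof}

Finally we show that the scalar correction in (\ref{M}) cannot be dropped. Let $\mathcal R_d$ be the class of infinitely divisible matrices whose triplet satisfies
\[
\Tr\cA\leq\ip\I{\cA\I}\qquad\text{and}\qquad\|V\|\leq|\tr V|\quad\text{for $\nu$-almost every }V.
\]
It contains, at time one, all subordinators in the cone of nonnegative matrices and all Hermitian L\'evy processes of bounded variation with rank one jumps. It also contains all BGCD matrices: their jumps have rank one, and their $\cA\Theta$ is a multiple of $\Theta+\tr(\Theta)\I$ \cite[Section 3]{DPR}, which gives equality in the first condition.

\begin{corollary}
For every sequence $n=n_d\geq1$,
\[
\inf_{X\in\mathcal R_d}\TV(W_d(n),X)\longrightarrow1-1/e\quad\text{as }d\to\infty.
\]
\end{corollary}

\begin{proof}
A sum of a Poisson$(1)$ number of Wishart matrices belongs to $\mathcal R_d$, which gives the upper bound. Suppose that the infimum stays below a constant smaller than $1-1/e$ along a subsequence. By Theorem \ref{mainthm}, eventually $n\geq d$, so that $D\geq d/\sqrt2$. The class $\mathcal R_d$ is preserved by the scaling (\ref{scale}) and by truncation. For the matrix $Y$ of Proposition \ref{small} we then have $v\leq\ip\I{\cC\I}\leq81\varepsilon^2d=o(d)$. This contradicts $v\sim D$.
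\end{proof}

\section{Final remarks}

\begin{enumerate}
\item The quantity $\delta$ is unchanged by invertible affine maps of $\HH_d$. So (\ref{main}) and the bound $\delta(W)\leq21d^2/n$ hold for complex Wishart matrices with any positive definite covariance.

\item When $n/d^2\to\infty$ we have proved only an upper bound on the rate. Since $\varphi(\theta)$ is of order $\theta$ near zero, it is natural to ask whether $\delta(W_d(n))\geq c\min\{1,d^2/n\}$ for all $d\geq2$ and $n\geq1$. Our compactness argument does not give this.

\item Real symmetric matrices and non-Gaussian samples are not treated here. For the latter, the upper bound would need a replacement for the explicit density used in Theorem \ref{upper}.

\item Theorem \ref{rigid} shows that fluctuations of order $\sqrt d$, like those of the Poisson BGCD ensemble, cannot be avoided in a standardized invariant infinitely divisible model of a non-semicircular law. It would be interesting to find the limit of $\delta$ for invariant ensembles whose fluctuations are exactly of this order. Inequality (\ref{key}) suggests that rank one jumps are extremal there too.
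\end{enumerate}

\end{document}
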